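# Markov degree of Segre–Veronese configurations with mutually exclusive items

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all restrictions in a group-wise selection are bounds on intervals of items, moves of degree two form a Markov basis for the independence model (Aoki, Hibi, Ohsugi and Takemura). We determine the effect of adding a fixed pattern of exclusions, where an exclusion allows at most one choice from a given pair of items. With one exclusion, moves of degree at most six always suffice, and six cannot be lowered. If the exclusions form a complete bipartite graph with at least two edges, the worst-case degree is linear in the number of items. For every other nonempty pattern, such as two disjoint pairs or a triangle, it is exponential. In that case the Markov bases of an arbitrary configuration occur, with repeated coordinates, on a face of a suitable model.

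## 1 Introduction

Consider an examination in which each candidate takes a fixed number of subjects from a list. The subjects are arranged in groups, and the rules bound the number taken from each group. To test whether candidates choose subjects independently, we condition on the total for each subject and run a Markov chain over the data sets with these totals. The chain needs a Markov basis (Diaconis and Sturmfels, 1998). The degree of the basis is the largest number of candidates whose choices are changed in one step.

Aoki et al. (2010) showed that degree two suffices if every group is an interval of the list. The admissible choices then form a Segre–Veronese configuration. Their proof uses sorting, as in Sturmfels (1996) and Ohsugi and Hibi (2000). These configurations are the lattice points of the alcoved polytopes of Lam and Postnikov (2007), and they include the distributive lattices of Hibi (1987).

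Now suppose that two subjects, far apart in the list, are examined at the same hour. A candidate can take at most one of them. We call such a rule an *exclusion*. It is about the smallest possible departure from interval restrictions, and we ask how much of the theorem of Aoki et al. survives it.

We regard the exclusions as the edges of a fixed graph $G$ without isolated vertices, and take the worst case over all interval restrictions on $d$ items. The required degree is as follows (Theorem 1).

| Graph of exclusions | Worst-case degree for large $d$ |
|---|---|
| no edge (Aoki et al., 2010) | $2$ |
| one edge | exactly $6$ |
| complete bipartite, at least two edges | $\Theta(d)$ |
| any other graph | $2^{\Theta(d)}$ |

The implied constants depend on $G$. In the last case we also show that the models are universal (Theorem 2). Thus a single rule of the form "at most one of these three subjects" can already produce arbitrarily complicated Markov bases.

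Earlier degree bounds rely on a structure shared by all the restrictions. Examples are nested configurations (Aoki et al., 2008), and the bound three for the Birkhoff model (Yamaguchi et al., 2014) and for flow polytopes (Domokos and Joó, 2016). Koyama et al. (2015) bound the degree, independently of the right-hand sides, by the Markov complexity of the constraint matrix.

On the negative side, two-way tables with many structural zeros need moves of high degree (Aoki and Takemura, 2005). The closest precedents of Theorem 2 are the universality theorems of De Loera and Onn (2006) for three-way tables and of Petrović et al. (2019) for hypergraphs. Those results do not control the distance from a model with a quadratic basis. Our universal models can be obtained from such a model by adding one inequality.

Section 2 gives two examples. Section 3 formulates the models, states the main theorems and collects some facts on sorting. Section 4 proves the bound six, and Section 5 treats several exclusions. Section 6 discusses the scope of the results.

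## 2 Examples of group-wise selections with exclusions

A *configuration* is a finite set $A\subset\mathbb N^d$ of vectors with a common coordinate sum $\tau>0$. Its elements are called *cells*. A *move* is a vector $\xi\in\mathbb Z^A$ with $\sum_f\xi_f f=0$, and its *degree* is the sum of its positive entries.

A *face* of $A$ is the set of cells at which a linear inequality valid on $A$ holds with equality. A face of a face is a face. If the moves of a face are the multiples of one move, then every Markov basis of $A$ contains that move up to sign (see Section 3.1).

In both examples $\tau=5$ and no item can be chosen twice. We use the same letter for an item and its count, and write $x_{>i}=\sum_{j>i}x_j$, and so on.

### 2.1 The case of one exclusion

Arrange 18 items in the order
$$a,\ \bar a,\ x_1,\dots,x_6,\ e,\ y_1,\dots,y_6,\ \bar b,\ b,\ \bar e,$$
and impose the interval restrictions
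$$a+\bar a=\bar a+x_{\le3}=x_{\le 6}=y_{\le 6}=y_{>3}+\bar b=\bar b+b=1,$$
$$x_{\ge k}+e+y_{\le k}\le2,\qquad x_{>k}+e+y_{<k}\ge1\qquad(1\le k\le6).$$
A cell contains one $x_i$ and one $y_j$, and $e+\bar e=1$. The inequalities say that $i<j$ if $e=1$, and $i>j$ if $e=0$. So the cells are the off-diagonal positions $[i,j]$ of a $6\times6$ table, and $e$ indicates the upper triangle. Also $a$ indicates $i\le3$, and $b$ indicates $j>3$.

Add the exclusion $a+b\le1$. The face $a+b=1$ consists of the off-diagonal cells of the two diagonal $3\times3$ blocks. A move of this face has zero row and column sums, so it is an integer combination of
$$h_1=[1,2]+[2,3]+[3,1]-[2,1]-[3,2]-[1,3]$$
and the corresponding vector $h_2$ on the indices $4,5,6$. Each of these raises the total of $e$ by one. Hence the moves of the face are the multiples of $h_1-h_2$, which has degree six.

### 2.2 The case of two exclusions with a common item

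Let $k\ge2$. Arrange $3k+7$ items in the order
$$a_0,\ a,\ \bar a,\ x_1,\dots,x_k,\ e,\ y_1,\dots,y_k,\ b,\ b',\ w_1,\dots,w_k,\ \bar e.$$
Impose
$$a_0+a=a+\bar a=\bar a+x_{\le k}=y_{\le k}+b=b'+w_{\le k}=1$$
and, for $0\le i<k$, the interval restrictions
$$x_{>i+1}+e+y_{\le i}\le1,\tag{1}$$
$$x_{>i}+e+y_{\le k}+b+b'+w_{\le i}\ge2,\tag{2}$$
$$y_{>i}+b+b'+w_{\le i}\ge1.\tag{3}$$
Add the exclusions $a+b\le1$ and $a+b'\le1$, and pass to the face where both are equalities.

On this face there are two cells with $a=0$. They have $x=y=w=0$, and we denote them by $[*,e]$ for $e=0,1$. For these cells the left side of (3) equals $2$. Hence the left side of (3) is at least $2-a$ on the whole face. Pass to the smaller face where it equals $2-a$ for all $i$. This says exactly that $w=y$.

A remaining cell with $a=1$ contains one $x_p$ and one $y_q$, and we denote it by $[p,q]$. If $e=0$, then (1) says $q\ge p-1$ and (2) says $q\le p$. If $e=1$, then (1) says $[p,q]=[1,k]$, and (2) holds. These $2k$ cells form a single cycle in a $k\times k$ table. By the row sums, the column sums, the total of $e$ and the sample size, the moves of the face are the multiples of
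$$\sum_{p=1}^k[p,p]+[*,1]-\sum_{p=2}^k[p,p-1]-[1,k]-[*,0].$$
This move has degree $k+1$.

## 3 Conditional tests and models

### 3.1 Fibers and Markov degree

The independence model on a configuration $A$ has $p(f)\propto h(f)\prod_jq_j^{f_j}$, where $h$ is known. A *sample* of size $n$ is a multiset of $n$ cells. Its sum $t$ is the sufficient statistic, and the samples with a given sum form a *fiber*.

A *Markov basis* is a finite set of moves whose addition and subtraction connects every fiber. The *Markov degree* $\operatorname{md}(A)$ is the least $D$ such that the moves of degree at most $D$ form a Markov basis. By Diaconis and Sturmfels (1998), it is the largest degree of a minimal generator of the toric ideal of $A$.

Every fiber of a face $F$ is a fiber of $A$. So every Markov basis of $A$ contains a Markov basis of $F$, and $\operatorname{md}(F)\le\operatorname{md}(A)$.

### 3.2 Models with exclusions

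Write $f(I)=\sum_{j\in I}f_j$. A *Segre–Veronese configuration* on $d$ items is a set
$$A=\{f\in\mathbb N^d\mid f_1+\dots+f_d=\tau,\ \ c_i\le f(I_i)\le b_i\ \text{ for all } i\},$$
where $\tau\ge2$, the bounds are integers, and the $I_i$ are intervals of $\{1,\dots,d\}$. Theorem 1 of Aoki et al. (2010) gives
$$\operatorname{md}(A)\le2.\tag{4}$$

Let $G$ be a simple graph with $g\ge2$ vertices, none of them isolated. After identifying its vertices with distinct items, put
$$A[G]=\{f\in A\mid f_u+f_v\le1\text{ for every edge }uv\text{ of }G\}.$$
Let $\mu_G(d)$ be the supremum of $\operatorname{md}(A[G])$ over all Segre–Veronese configurations on at most $d$ items and all such identifications.

**Theorem 1.**

(i) *If $G$ is a single edge, then $\mu_G(d)\le6$, with equality for $d\ge18$.*

(ii) *If $G$ is complete bipartite with at least two edges, and its smaller side has $\kappa$ vertices, then for $d\ge g+10$*
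$$\left\lfloor\frac{d-g-1}{3}\right\rfloor\le\mu_G(d)\le\kappa(2d+1).$$

(iii) *If $G$ is not complete bipartite, there is a constant $\gamma_G$ such that for $d\ge2g+48$*
$$2^{(d-2g-20)/28}\le\mu_G(d)\le\gamma_G^{\,d}.$$

*The lower bounds hold already for configurations of $0/1$ vectors.*

**Theorem 2.** *Suppose that $G$ is not complete bipartite, and let $B$ be any configuration. There are a Segre–Veronese configuration $A$ of $0/1$ vectors, a face $F$ of $A[G]$ and a surjection $\lambda:F\to B$ such that $x\mapsto x\circ\lambda$ is a bijection from the moves of $B$ to the moves of $F$. Under this bijection the Markov bases of $B$ correspond exactly to those of $F$.*

### 3.3 Partial sums and sorting

Put $V=\{0,\dots,d-1\}$, and encode a cell by its partial sums $z(j)=f_1+\dots+f_j$. This affine change of coordinates preserves moves. The count of an interval becomes $z(v)-z(u)$ or $\tau+z(v)-z(u)$, and we call $u,v\in V$ its *ends*.

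More generally, let $V$ be any finite set, and consider integer functions on $V$ modulo additive constants. A nonempty set
$$P=\{z\mid z(u)-z(v)\le c_{uv}\text{ for all }u,v\in V\},\qquad c_{uv}\in\mathbb Z,$$
is called *alcoved*. A nonempty Segre–Veronese configuration is alcoved, and its alcoved subsets are again Segre–Veronese configurations.

For $n\ge0$, let $nP$ be the set of integer functions $s$ whose *slacks* $nc_{uv}-s(u)+s(v)$ are all nonnegative. A *decomposition* of $s\in nP$ is a multiset of $n$ points of $P$ with sum $s$. The first lemma below is the sorting construction in these coordinates. The second is standard in discrete convex analysis (Murota, 2003).

**Lemma 1.** *If $n\ge1$ and $s\in nP$, the points $\lfloor(s+\theta)/n\rfloor$, $\theta\in\mathbb Z/n\mathbb Z$, form a decomposition of $s$ with at most $|V|$ distinct points.*

*Proof.* Rounding down preserves integer bounds on differences, and $\sum_{\theta=0}^{n-1}\lfloor(y+\theta)/n\rfloor=y$ for every integer $y$. The points for $\theta-1$ and $\theta$ can differ only if $n$ divides $s(v)+\theta$ for some $v$. Q.E.D.

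We call this the *sorted* decomposition. For $n=0$ it is empty. Below, $\chi_U$ is the indicator function of $U$, and the *range* of $\delta$ is $\max\delta-\min\delta$.

**Lemma 2.** *Let $\delta=s'-s$ have range $\rho$, and consider its level sets $U_i=\{\delta\ge\min\delta+i\}$, $1\le i\le\rho$. Exactly $|\delta(u)-\delta(v)|$ of them separate $u$ and $v$. If $s''$ is obtained from $s$ by adding some of the $\chi_{U_i}$, then $s''(u)-s''(v)$ lies between $s(u)-s(v)$ and $s'(u)-s'(v)$.*

*Proof.* We have $\delta=\min\delta+\sum_i\chi_{U_i}$, and the nonzero numbers among $\chi_{U_i}(u)-\chi_{U_i}(v)$ all have the same sign. Q.E.D.

**Lemma 3.** *Let $s\in nP$, $s'\in n'P$, and let $\Delta\ge1$ be an integer. Suppose that $n'\ge n-\Delta$ and that each slack of $s'$ is at least the corresponding slack of $s$ minus $\Delta$. Given a decomposition of $s$ with $\ell$ distinct points, some decomposition of $s'$ retains all but at most $\Delta\ell$ of its members.*

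*Proof.* Remove $\Delta$ copies of each distinct point, or all copies if there are fewer. Let $n_0$ points remain, with sum $s_0$. Then $n_0=0$ or $n_0\le n-\Delta$, so $n_0\le n'$.

If a slack of $s_0$ is positive, it is positive at some remaining point, and $\Delta$ copies of that point were removed. So this slack of $s_0$ is at most that of $s$ minus $\Delta$, hence at most that of $s'$. Therefore $s'-s_0\in(n'-n_0)P$, and we decompose it by Lemma 1. Q.E.D.

## 4 Markov basis for one exclusion

Theorem 1(i) follows from Section 2.1 and the next theorem, which allows two intervals in place of two items.

**Theorem 3.** *Let $A$ be a Segre–Veronese configuration and let $I,J$ be intervals. Then $A'=\{f\in A\mid f(I)+f(J)\le1\}$ has Markov degree at most six.*

The cells of $A'$ fall into two types. We show that moves of degree two connect a fiber except for one integer invariant, the level. We then show that consecutive levels contain samples with a common cell, provided that one of the types occurs at least four times.

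*Proof.* We may assume that $A'$ is nonempty.

**Notation.** For an alcoved set $P$ on $V$, put $\tilde V=V\times\mathbb Z$, identify $v$ with $(v,0)$, and write $(v,i)+c=(v,i+c)$. A function $s$ on $\tilde V$ has *weight* $n$ if $s(p+1)=s(p)+n$ for all $p$. We extend points of $P$ with weight one, and sums of $n$ points with weight $n$. Write $p\preceq q$ if $z(p)\le z(q)$ for all $z\in P$. This preorder is invariant under shifts. By Lemma 1, an integer function of weight $n\ge1$ belongs to $nP$ if and only if it is order-preserving.

In this notation $f(I)=z(a')-z(a)$ and $f(J)=z(b'')-z(b')$ for suitable $a,a',b',b''\in\tilde V$. Adjoin a new element $b$ to $V$. Let $P$ be defined by the restrictions of $A$ together with
$$z(a')\le z(a)+1,\qquad z(b)\le z(b'),\qquad z(b'')\le z(b)+1.$$
Then $a\preceq a'\preceq a+1$ and $b\preceq b'\preceq b+1$. Setting $z(b)=z(b')-f(I)$ identifies $A'$ affinely with the set of $z\in P$ such that
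$$z(a')-z(a)=z(b')-z(b).$$
The common value, $0$ or $1$, is the *type* of the cell. The cells of each type form a Segre–Veronese configuration in the original items. Replacing $(a,a',b,b')$ by $(a',a+1,b',b+1)$ interchanges the two types.

We prove by induction on the sample size $n$ that every fiber is connected by moves of degree at most six. This is clear for $n\le6$. Let $n\ge7$, and let $t$ be the sum defining the fiber. Every sample has
$$m=t(a')-t(a)=t(b')-t(b)$$
cells of type 1. By symmetry we may assume $m\ge4$, and by (4) we may assume $m<n$.

From now on we do not identify functions that differ by a constant. Let $\mathcal L$ be the set of integer functions $\alpha$ of weight $m$ satisfying
$$0\le\alpha(q)-\alpha(p)\le t(q)-t(p)\qquad\text{whenever }p\preceq q.\tag{5}$$
It is closed under pointwise maximum, pointwise minimum and addition of integer constants. A *split* is an $\alpha\in\mathcal L$ with
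$$\alpha(a)=0,\qquad\alpha(a')=m,\qquad\alpha(b')=\alpha(b)+m,$$
and its *level* is $\alpha(b)$.

The sum of the type 1 cells of a sample, normalized to vanish at $a$, is a split. Conversely, if $\alpha$ is a split, every decomposition of $\alpha$ in $P$ consists of type 1 cells, and every decomposition of $t-\alpha$ consists of type 0 cells. By (4), all samples with the same split are connected. So it suffices to connect the splits.

**Step 1: splits of the same level are connected.** Let $\alpha\ne\alpha'$ have the same level, and put $\beta=t-\alpha$ and $\beta'=t-\alpha'$. We may assume that $D=\{p\mid\alpha(p)<\alpha'(p)\}$ is nonempty. It contains none of $a,a',b,b'$. Both $D$ and
$$\Phi=\frac{\alpha}{m}-\frac{\beta}{n-m}$$
are shift-invariant, so $\Phi$ attains its minimum on $D$ at some $p_0$. Let $U$ be the set of $q\in D$ such that $(\alpha(q),\beta(q))=(\alpha(p_0+c),\beta(p_0+c))$ for some $c\in\mathbb Z$. We check that $\alpha+\chi_U$ is a split. Let $q\in U$.

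- If $q\preceq p$ and $\alpha(p)=\alpha(q)$, then $\alpha'(p)\ge\alpha'(q)>\alpha(p)$, so $p\in D$. Also $\beta(p)\ge\beta(q)$, and minimality of $\Phi(q)$ forces equality. Hence $p\in U$.
- If $p\preceq q$ and $\beta(p)=\beta(q)$, then $\beta'(p)\le\beta'(q)<\beta(p)$, so $p\in D$. Also $\alpha(p)\le\alpha(q)$, and minimality again forces equality. Hence $p\in U$.

Thus $\alpha+\chi_U$ and $\beta-\chi_U$ are order-preserving, as required.

On $U$, the function $\alpha$ is constant modulo $m$, and $\beta$ is constant modulo $n-m$. So each of the two sorted decompositions changes in only one point, and the change is a move of degree at most two. Induction on $\sum_{v\in V}|\alpha(v)-\alpha'(v)|$ completes Step 1.

**Step 2: a standard split on each level.** Define
$$\psi(x)=m\lfloor x/n\rfloor+\min\{x-n\lfloor x/n\rfloor,\ m\}\qquad(x\in\mathbb Z).$$
The increments of $\psi$ are $0$ or $1$, and $\psi(x+n)=\psi(x)+m$. Every integer not divisible by $m$ is taken exactly once. The functions
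$$\sigma_a(p)=\psi(t(p)-t(a)),\qquad\sigma_b(p)=\psi(t(p)-t(b))$$
therefore belong to $\mathcal L$. They take the values $0,m$ at $a,a'$ and at $b,b'$, respectively.

The set $\{\alpha\in\mathcal L\mid\alpha(a)=0,\ \alpha(a')=m\}$ is a finite lattice containing $\sigma_a$. Let $\alpha^-$ and $\alpha^+$ be its least and greatest elements. For $h\in\mathbb Z$, it also contains
$$\alpha_h=\max\{\alpha^-,\min\{\alpha^+,\sigma_b+h\}\}.$$
If a split of level $h$ exists, then $\alpha^-\le\sigma_b+h\le\alpha^+$ at $b$ and at $b'$. Conversely, these inequalities imply that $\alpha_h$ is a split of level $h$. So the levels that occur form an interval of integers. It remains to connect $\alpha=\alpha_h$ and $\alpha'=\alpha_{h+1}$ when both levels occur.

**Step 3: a common cell.** We have $\alpha'=\alpha+\chi_W$, where
$$W=\{p\mid\alpha^-(p)\le\sigma_b(p)+h<\alpha^+(p)\}.$$
This set is shift-invariant, and $\alpha=\sigma_b+h$ on $W$. Since $m\ge4$, there is an integer $\theta$ with
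$$\theta\not\equiv0,\ h,\ h+1\pmod m.$$
Let $x_a$ and $x_b$ be the unique integers with $\psi(x_a-t(a))=\theta$ and $\psi(x_b-t(b))=\theta-h$. Then $x_b-1$ is the unique solution of $\psi(x-t(b))=\theta-h-1$. Consequently
$$p\in W,\ \alpha(p)=\theta\ \Longrightarrow\ t(p)=x_b,\qquad\quad p\in W,\ \alpha'(p)=\theta\ \Longrightarrow\ t(p)=x_b-1.\tag{6}$$

Now let $p\notin W$ and $\alpha(p)=\theta$. Then either
$$\sigma_a(p)\le\alpha^+(p)=\theta\le\sigma_b(p)+h\qquad\text{or}\qquad\sigma_b(p)+h+1\le\theta=\alpha^-(p)\le\sigma_a(p).$$
Since $\psi$ is nondecreasing, this gives
$$x_b\le t(p)\le x_a\qquad\text{or}\qquad x_a\le t(p)\le x_b-1.\tag{7}$$
We now find $z\in P$ such that both $\alpha-z$ and $\alpha'-z$ are order-preserving.

*Case $x_a\ge x_b$.* Take $z=\lfloor(\alpha'-\theta-1)/m\rfloor$. Then $\alpha'-z=\eta\circ\alpha'$, where $\eta(y)=y-\lfloor(y-\theta-1)/m\rfloor$. The function $\eta$ is nondecreasing, and $\eta(y+1)=\eta(y)$ exactly when $y\equiv\theta\pmod m$. In particular $\alpha'-z$ is order-preserving.

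Suppose that $\alpha-z=\eta\circ\alpha'-\chi_W$ is not order-preserving at a pair $p\preceq q$. Then $p\notin W$, $q\in W$ and $\eta(\alpha'(p))=\eta(\alpha'(q))$. Moreover $\alpha'(q)=\alpha(q)+1>\alpha'(p)$. After shifting $p$ and $q$ together, we therefore have $\alpha'(p)=\theta$ and $\alpha'(q)=\theta+1$, so $\alpha(p)=\alpha(q)=\theta$. By (6) and (7), $t(q)=x_b\le t(p)$. This contradicts (5) for $\alpha'$.

*Case $x_a<x_b$.* Take $z=\lfloor(\alpha-\theta)/m\rfloor$. Then $\alpha-z=\eta\circ\alpha$, where now $\eta(y)=y-\lfloor(y-\theta)/m\rfloor$. This function is nondecreasing, and $\eta(y+1)=\eta(y)$ exactly when $y\equiv\theta-1\pmod m$.

Suppose that $\alpha'-z=\eta\circ\alpha+\chi_W$ is not order-preserving at a pair $p\preceq q$. Then $p\in W$, $q\notin W$ and $\eta(\alpha(p))=\eta(\alpha(q))$. Moreover $\alpha(q)=\alpha'(q)>\alpha(p)$. After shifting, $\alpha(p)=\theta-1$ and $\alpha(q)=\theta$, so $\alpha'(p)=\theta$. By (6) and (7), $t(p)=x_b-1\ge t(q)$. This contradicts (5) for $\alpha$.

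In both cases $\alpha-z$ and $\alpha'-z$ belong to $(m-1)P$. By Lemma 1 there are samples with splits $\alpha$ and $\alpha'$ that both contain $z$. Deleting $z$ leaves two samples of size $n-1$ in one fiber, and these are connected by the induction hypothesis. Q.E.D.

## 5 Markov bases for several exclusions

### 5.1 The case of complete bipartite graphs

*Proof of Theorem 1(ii).* The graph $G$ contains an induced path with two edges. Place this path on the items $b,a,b'$ of Section 2.2, and place the other vertices on $g-3$ new items with upper bound zero. This uses $3k+g+4$ items and forces degree $k+1$, which proves the lower bound.

For the upper bound, let $X$ and $Y$ be the sides of $G$, with $|Y|=\kappa$. Let $P$ consist of the cells of $A$ with $f_v\le1$ on $X\cup Y$. Let $P_X$ consist of the cells of $P$ vanishing on $Y$, and $P_Y$ of those vanishing on $X$. Then $A[G]=P_X\cup P_Y$, and by (4) we may assume that both sets are nonempty.

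Fix a fiber of size $n$ and sum $t$. Here a *split* means a pair $(m,\alpha)$ with $0\le m\le n$, $\alpha\in mP_X$ and $t-\alpha\in(n-m)P_Y$. Every sample has at least one split, and samples with a common split are connected by (4).

By Lemma 2, two splits with the same $m$ are joined by a sequence of splits in which each step adds an indicator function. Apply Lemma 3 with $\Delta=1$ to the two sorted decompositions. Each step is then realized by a move of degree at most $2d$.

The values of $m$ that occur form an interval. Indeed, take a convex combination of two splits whose first coordinate is an integer. Rounding its second coordinate down gives a split.

Finally, let $(m,\alpha)$ and $(m+1,\alpha')$ be splits. Take the sorted decompositions of $\alpha$ and $t-\alpha$, and transfer one cell $y$ from the second to the first. The sample is unchanged, and
$$\alpha+y\in(m+1)P,\qquad t-\alpha-y\in(n-m-1)P_Y.$$
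Each item of $Y$ has count at most one in $\alpha+y$ and count zero in $\alpha'$. So at most $\kappa$ level sets of $\alpha'-(\alpha+y)$ separate the ends of an item of $Y$. Add their indicator functions to $\alpha+y$, and call the result $\alpha''$. It has count zero on $Y$, so $(m+1,\alpha'')$ is a split by Lemma 2. Lemma 3 with $\Delta=\kappa$, applied in $P$ and in $P_Y$, reaches this split by a move of degree at most $\kappa(d+1)+\kappa d$. Q.E.D.

### 5.2 An upper bound for every graph

*Proof of the upper bound in Theorem 1(iii).* We first remove the dependence on the numerical bounds defining $A$. Suppose that a sample contains cells $y,y'$ such that $y'-y$ has range greater than $g$. Each vertex of $G$ has count $0$ or $1$ in both cells, so at most one level set of $y'-y$ separates its ends. Hence some level set $U$ separates the ends of no vertex of $G$.

By Lemma 2, $y+\chi_U$ and $y'-\chi_U$ belong to $A[G]$. Replacing $y,y'$ by these cells decreases the sum of $\sum_{u,v}(z(u)-z(v))^2$ over the cells $z$ of the sample. The decrease is strict because the range is at least two. So moves of degree two lead to a sample in which all differences of cells have range at most $g$. In such a sample, $z-\lfloor t/n\rfloor$ has range at most $g+1$ for every cell $z$. It suffices to connect samples with this last property.

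Let $S_1,\dots,S_k$ be the maximal stable sets of $G$. Let $P_j$ be the set of cells of $A[G]$ that have the above property and vanish on the vertices outside $S_j$, and discard the empty sets. Each $P_j$ is a Segre–Veronese configuration. Translate all cells by $-\lfloor t/n\rfloor$, and change $t$ accordingly. Then $P_j$ is defined by constants with $|c^j_{uv}|\le g+1$.

Assign each cell of a sample to some $P_j$ containing it. Record the number $m_j$ and the sum $s_j$ of the cells assigned to $P_j$, normalized by $s_j(0)=0$. The possible records are the integer solutions of
$$m_j\ge0,\qquad m_jc^j_{uv}-s_j(u)+s_j(v)\ge0,\qquad\sum_jm_j=n,\qquad\sum_js_j=t.\tag{8}$$
Samples with a common record are connected by (4). The system has $N\le kd$ unknowns, and each of its linear forms has $\ell_1$-norm at most $\Lambda=g+k+3$. So its minors have absolute value at most $\Lambda^N$.

We now use the cone argument of Cook et al. (1986). Let $\delta$ be the difference of two solutions. Consider the real vectors that satisfy the homogeneous equations of (8), and on which each inequality form has weakly the same sign as on $\delta$. They form a pointed cone. By Cramer's rule it is generated by integer vectors of maximum norm at most $\Lambda^N$.

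Write $\delta$ as a nonnegative combination of at most $N$ generators, and separate the integer and fractional parts of the coefficients. This expresses $\delta$ as a sum of integer vectors of the cone, each of maximum norm at most $N\Lambda^N$. Adding these one at a time changes each form monotonically, so all intermediate vectors solve (8). By Lemma 3 with $\Delta=N\Lambda^{N+1}$, each step is realized by a move of degree at most
$$kd\Delta\le(kd)^2\Lambda^{kd+1}.$$
Since $k$ and $\Lambda$ depend only on $G$, the bound follows. Q.E.D.

### 5.3 A construction from three maximal stable sets

If $G$ is not complete bipartite, it has at least three maximal stable sets. It has at least two because it has an edge. If it had exactly two, they would cover the vertices, and they would be disjoint because no vertex is isolated. A nonadjacent pair with one vertex in each would extend to a third maximal stable set. So $G$ would be complete bipartite.

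For $\xi\in\mathbb Z^m$ put $X(i)=\xi_1+\dots+\xi_i$, with $X(0)=0$. Given a set $\mathcal T$ of triples $(l,j,i)$ with $0\le l\le j\le i\le m$, define
$$L(\mathcal T)=\{\xi\in\mathbb Z^m\mid X(m)=0,\ \ X(j)=X(l)+X(i)\text{ for all }(l,j,i)\in\mathcal T\}.$$

**Proposition 1.** *Suppose that $G$ is not complete bipartite. There is a Segre–Veronese configuration $A$ of $0/1$ vectors, on at most $2(6m+12+|\mathcal T|+g)$ items, such that $A[G]$ has a face with $6m$ cells whose moves are exactly the vectors $(\xi,\xi,\xi,\xi,\xi,\xi)$ with $\xi\in L(\mathcal T)$.*

As in De Loera and Onn (2006), variables are copied along cycles of fixed sums. Here each cycle is a hexagon, arranged so that the desired cells form a face.

*Proof.* **Three chains.** Indices $r$ are taken modulo 6. Let $M_1,\dots,M_6$ be disjoint copies of $\{1,\dots,m\}$, ordered increasingly for odd $r$ and decreasingly for even $r$. Form three chains by concatenation,
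$$C_1=C_4=(M_4,M_1),\qquad C_2=C_5=(M_2,M_5),\qquad C_3=C_6=(M_3,M_6),$$
and let $C$ be their union.

For $0\le i\le m$, let $K_r(i)$ be the initial segment of $C_r$ that consists of all elements preceding $M_r$, together with the elements $1,\dots,i$ of $M_r$ if $r$ is odd, or the elements $i+1,\dots,m$ if $r$ is even. Call the empty segment, the first half of a chain and the whole chain its *boundary* segments. Every other initial segment equals $K_r(i)$ for a unique $r$ and a unique $i$ with $0<i<m$.

**A family of sets.** Define
$$E_r(i)=\begin{cases}K_r(i)\cup K_{r+1}(i),&r\text{ odd},\\ K_r(i)\cup K_{r+1}(i)\cup C_{r+2},&r\text{ even}.\end{cases}$$
To each chain $C_r$ and each of its initial segments $K$ we attach sets $K^-\subset K^+\subset C$, both meeting $C_r$ in $K$.

- For a boundary segment, $K^-=K$ and $K^+=K\cup(C\setminus C_r)$.
- For $K=K_r(i)$ with $0<i<m$, the two sets are $E_{r-1}(i)$ and $E_r(i)$. The one with odd index is $K^-$, and the one with even index is $K^+$.

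Let $\mathcal R$ consist of all the sets $K^\pm$ and the sets
$$Q=K_1(i)\cup K_2(j)\cup K_3(l),\qquad(l,j,i)\in\mathcal T.$$
Then $|\mathcal R|\le18+6(m-1)+|\mathcal T|$. We need two properties.

(a) If $R\in\mathcal R$ and $R\cap C_r=K$, then $K^-\subset R\subset K^+$.

(b) If $K\subset H$ are consecutive initial segments of a chain, then $K^-\subset H^+$.

Property (a) is immediate unless $R$ is one of the sets $Q$ and $K$ is not a boundary segment. In that case it follows from
$$E_1(i)\subset Q\subset E_6(i),\qquad E_1(j)\subset Q\subset E_2(j),\qquad E_3(l)\subset Q\subset E_2(l).$$
These inclusions hold because $l\le j\le i$, the segments $K_1,K_3$ increase with their argument, $K_2$ decreases, and $K_4(\cdot)\subset K_1(\cdot)$ and $K_3(\cdot)\subset K_6(\cdot)$ for all arguments.

Property (b) is immediate if $K$ or $H$ is a boundary segment. Otherwise both end inside the same $M_r$. Then $K^-\setminus K$ lies in $C_{r+1}$ for odd $r$ and in $C_{r-1}$ for even $r$, and $H^+$ contains that whole chain.

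**The configuration.** Choose three distinct maximal stable sets $S_1,S_2,S_3$ of $G$. Introduce $0/1$ variables $\varphi(R)$ for $R\in\mathcal R$, and $\varphi(v)$ for the vertices $v$ of $G$. Require
$$\varphi(\emptyset)=0,\qquad\varphi(R)\le\varphi(R')\ \ (R\subset R'),\qquad\varphi(C_r)\le\varphi(v)\ \ (v\in S_r,\ r=1,2,3).$$
List the variables as $\varphi_1,\varphi_2,\dots$, and introduce items $f_{2p-1}=\varphi_p$ and $f_{2p}=1-\varphi_p$. For $p<q$,
$$f_{2p}+\dots+f_{2q-1}=q-p+\varphi_q-\varphi_p.$$
So all the requirements are interval restrictions. They define a Segre–Veronese configuration $A$ of the stated size. Identify the vertex $v$ with the item whose count is $\varphi(v)$.

**The face.** We pass to a face of $A[G]$ in three steps.

First, the union of two of the $S_r$ is not stable, so $\varphi(C_1)+\varphi(C_2)+\varphi(C_3)\le1$. Impose equality. Say that $\varphi$ has *type* $r$ if $\varphi(C_r)=1$. By maximality of $S_r$, such a cell restricts to the indicator function of $S_r$ on the vertices of $G$.

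Second, for a boundary segment $K$ of $C_r$ we have
$$\varphi(K^+)-\varphi(K^-)\ge1-\varphi(C_r).$$
For type $r$ this is monotonicity, and for the other types both sides equal one. Impose equality for all these segments. For a cell of type $r$, the case $K=\emptyset$ gives $\varphi(C\setminus C_r)=0$.

Third, for $0<i<m$ we have
$$\sum_{s=1}^6(-1)^s\varphi(E_s(i))\ge1.\tag{9}$$
To see this, let $\varphi$ have type $r$. Of the two sets $E_{r+1}(i)$ and $E_{r+4}(i)$, the one with even index contains $C_r$ and the other is disjoint from $C_r$. Together they contribute $1$. The other four sets contribute the nonnegative differences $\varphi(K^+)-\varphi(K^-)$ for $K=K_r(i)$ and $K=K_{r+3}(i)$. Impose equality in (9) for all $i$, and call the resulting face $F$.

Let $\varphi\in F$ have type $r$. Then $\varphi(K^-)=\varphi(K^+)$ for every initial segment $K$ of $C_r$. By (a), $\varphi(R)$ depends only on $R\cap C_r$. By (b), it is a nondecreasing function of this segment, equal to $0$ at $\emptyset$ and to $1$ at $C_r$. So there is a unique $c\in C_r$ such that $\varphi(R)=1$ exactly when $c\in R$. Conversely, for each $c\in C_r$ this rule, together with the indicator function of $S_r$, gives a cell satisfying all the imposed equalities. Thus $F$ is identified with $C$.

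**The moves.** A vector in $\mathbb Z^C$ is a move of $F$ exactly when its sum over every $R\in\mathcal R$ vanishes. The other items add no condition, since $C_1,C_2,C_3\in\mathcal R$.

The boundary sets say that the sum over each $M_r$ vanishes. Let $X_r(i)$ be the sum over the elements $1,\dots,i$ of $M_r$. The sum over $K_r(i)$ is then $(-1)^{r+1}X_r(i)$. Hence the sets $E_r(i)$ say that $X_1=\dots=X_6$. The sets $Q$ say that this common function $X$ satisfies $X(i)-X(j)+X(l)=0$. Q.E.D.

### 5.4 Exponential degree and universality

*Proof of the lower bound in Theorem 1(iii).* Let $k\ge1$ and $m=2k$. Let $\mathcal T$ consist of $(0,p,m-p)$ and $(p,p+1,m-p)$ for $1\le p<k$. The equations of $L(\mathcal T)$ are
$$X(m)=0,\qquad X(m-p)=X(p),\qquad X(p+1)=2X(p)\qquad(1\le p<k).$$
So $L(\mathcal T)$ is generated by one vector, whose partial sums rise from $0$ to $2^{k-1}$ and then fall to $0$. By Proposition 1, a model on at most $28k+20+2g$ items has a face whose moves are the multiples of one move of degree $6\cdot2^{k-1}>2^{k+1}$. Take $k=\lfloor(d-2g-20)/28\rfloor$. Q.E.D.

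*Proof of Theorem 2.* Regard $B$ as a matrix with columns $1,\dots,\nu$. For each $i$, choose an ordering $\pi_i$ of the letters $1,\dots,\nu$ that begins with $i$. Form a word $\omega_1\cdots\omega_m$ by concatenating the following blocks. First, for each $i$, take the reverse of $\pi_i$ and then $\pi_i$. Next, for each row $\rho$ of $B$, take a block containing each letter $i$ exactly $B_{\rho i}$ times. Let $p_i$ be the last position of the reverse of $\pi_i$, so that $\omega_{p_i}=\omega_{p_i+1}=i$.

Put $(0,0,p)$ into $\mathcal T$ for every position $p$ that ends a block. These triples say that every block has sum zero. In particular $X(p_i+1)=\xi_{p_i+1}$ and $X(p_i-1)=-\xi_{p_i}$. For each position $q$, with $i=\omega_q$, add one more triple.

- If $q\le p_i$, add $(q-1,q,p_i+1)$. It says that $\xi_q=\xi_{p_i+1}$.
- If $q>p_i$, add $(p_i-1,q-1,q)$. It says that $\xi_q=\xi_{p_i}$.

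Together these say that $\xi_q=x_{\omega_q}$ for some $x\in\mathbb Z^\nu$. The block sums become $\sum_ix_i=0$ and $Bx=0$, and the first equation follows from the second. Hence
$$L(\mathcal T)=\{(x_{\omega_1},\dots,x_{\omega_m})\mid x\in\mathbb Z^\nu,\ Bx=0\}.$$
Proposition 1 gives the face $F$, and $\lambda$ sends each of the six copies of position $q$ to $\omega_q$.

For a sample $u\in\mathbb N^F$, define $\bar u\in\mathbb N^\nu$ by $\bar u_i=\min\{u_c\mid\lambda(c)=i\}$. Then $u+x\circ\lambda\ge0$ if and only if $\bar u+x\ge0$. So the fibers through $u$ and $\bar u$ are in bijection, compatibly with moves. Every sample of $B$ occurs as some $\bar u$. Therefore the Markov bases of $B$ and $F$ correspond. Q.E.D.

## 6 Some discussions

Our results can be read as a statement about one additional group, from which at most one item may be chosen. If the group is an interval, degree two suffices. If it is a union of two intervals, degree six suffices and may be needed. If it consists of three items, the exclusions form a triangle, and the degree can be exponential in $d$.

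The bound six does not follow merely from the model being a union of two Segre–Veronese configurations. The model of Section 2.2 is also such a union, and its degree is unbounded.

Our lower bounds use interval restrictions whose number grows with $d$, and sufficient statistics lying on a proper face. In Sections 5.3 and 5.4 the number $\tau$ of chosen items also grows. The bounds concern bases valid for all data sets, and a particular observed fiber may be connected by much smaller moves.

Since a Gröbner basis generates the toric ideal, the lower bounds apply to every Gröbner basis. The upper bounds are proved for Markov bases only. We do not know whether models with one exclusion always have Gröbner bases of bounded degree.
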